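\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Batch}{\mbox{\rm Batch}}
\newcommand{\Alg}{\mbox{\rm ALG}}

\title{A Short Proof of Optimal Completed-Load Competitiveness\\
for Finitely Many Task Sizes on a Fault-prone Parallel System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ identical machines that take tasks from a shared repository, with no central scheduler and no speedup. An adversary injects the tasks, and crashes and restarts the machines. Task sizes come from a known finite set $\pi_1<\dots<\pi_k$, where $k\ge2$. The main theorem of Zavou and Fern\'andez Anta (2016) says that a distributed algorithm can reach the best completed-load competitive ratio possible for deterministic algorithms. This ratio is the minimum of $\lfloor\rho\rfloor/(\lfloor\rho\rfloor+\rho)$ over the quotients $\rho>1$ of two sizes.

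We give a short, self-contained proof, using a simplified algorithm. Each machine repeatedly picks the smallest size that has many pending tasks and executes a fixed number of them. One counting argument covers all sets of sizes, with no induction over the sizes and no limit. It yields the exact ratio at all times, up to an additive term that depends only on $m$ and the sizes.
\end{abstract}

\section{Introduction}

A scheduler for a large parallel system knows neither which tasks will arrive nor when its machines will fail. Task sizes make this uncertainty costly. A large task may be lost to a crash, while small tasks executed now will be missed later if crashes become frequent. When there is no central scheduler, the machines must also avoid choosing the same task.

Zavou and Fern\'andez Anta~\cite{ZF} studied this problem for $m$ machines that share a passive repository. They measure an algorithm by its \emph{completed load}, the total size of the tasks it completes. For sizes $\pi_1<\dots<\pi_k$ with $k\ge 2$, write $\rho_{i,j}=\pi_i/\pi_j$ and
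\begin{equation}\label{e:gamma}
\delta=\max_{1\le j<i\le k}\frac{\rho_{i,j}}{\lfloor\rho_{i,j}\rfloor},
\qquad
\gamma=\frac1{1+\delta}
=\min_{1\le j<i\le k}\frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}} .
\end{equation}
Their main result~\cite[Theorem~3]{ZF} is that a distributed algorithm that knows the sizes can reach competitive ratio $\gamma$ without speedup. No deterministic algorithm does better. In this paper we give a simpler proof that this ratio is attained.

\paragraph{Related Work}
Georgiou and Kowalski~\cite{GK} applied competitive analysis to dynamically injected tasks on processors that crash and restart. Fern\'andez Anta et al.~\cite{FGKZ} considered tasks of different sizes held in a shared repository. They avoided redundant work by assigning well separated queue positions to different machines.

The case of one machine corresponds to packet scheduling on a jammed link. For two sizes, Fern\'andez Anta et al.~\cite{FGKWZ} proved that $\gamma$ is the optimal ratio. Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} extended this to $k$ sizes, and the proof in~\cite{ZF} follows their plan. It first analyzes a recursive algorithm for pairwise divisible sizes, by an induction over the sizes that modifies the offline schedule. It then adapts that analysis to get a weaker ratio for general sizes. Next, it groups the recursive calls into long stages and treats uniform and non-uniform calls separately. Finally, it lets the stage length grow, so that $\gamma$ is reached in the limit.

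B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} replaced the induction of~\cite{JKL} by a decomposition at \emph{critical times}. On one link without speedup they obtain ratio $1/3$ for arbitrary sizes and, with a second algorithm, ratio $1/2$ for divisible sizes. Their algorithms need not know the sizes. These results do not give the size-dependent ratio $\gamma\in(1/3,1/2]$ in general, and do not cover several machines. Garncarek, Jurdzi\'nski and Lory\'s~\cite{GJL} studied a different parallel model, in which all channels fail at the same time.

\paragraph{Contributions}
We present a work-conserving distributed algorithm, \Batch, that keeps no state across crashes. For every $m$ and every known finite set of sizes, it is $\gamma$-competitive without speedup (Theorem~\ref{t:main}). The ratios for two sizes and for divisible sizes, which have their own algorithms and proofs in~\cite{ZF}, are special cases. Table~\ref{table} compares the results. We do not consider the separate results of~\cite{ZF} on speedup.

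\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Source} & \textbf{Machines} & \textbf{Sizes} & \textbf{Ratio}\\
\hline\hline
\cite{FGKWZ} & $1$ & two & $\gamma$\\
\cite{JKL} & $1$ & $k$, known & $\gamma$, in the limit\\
\cite{BJSV} & $1$ & $k$, unknown & $1/3$; $1/2$ if divisible\\
\cite{ZF} & $m$ & $k$, known & $\gamma$, in the limit (see Proposition~\ref{p:printed})\\
\hline
Theorem~\ref{t:main} & $m$ & $k$, known & $\gamma$, with a constant additive term\\
\hline
\end{tabular}
\caption{Completed-load guarantees without speedup.}
\label{table}
\end{table}

Several ingredients are borrowed. Choosing the smallest size with a long queue comes from~\cite{JKL,ZF}, and the rule against redundancy comes from~\cite{FGKZ}. Charging each completed task once for its identity and once for the time it occupies goes back to~\cite{FGKWZ,JKL}. Our times $t_i$ are a version of the critical times of~\cite{BJSV}, defined independently for each size. We prove everything that we use.

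The new step is to keep the size fixed for a whole batch, and to compare the two schedules over a whole uninterrupted sequence of batches. A single batch loses a factor of at most $\delta$ to rounding. A longer sequence either rounds in the same way, if the sizes are divisible, or has already completed enough load to pay for its one interrupted task. This observation (Lemma~\ref{l:late}) replaces the recursion, the weaker intermediate ratio, the count of uniform calls and the limit.

\Batch\ is not the algorithm M$k$-Amortized named in~\cite[Theorem~3]{ZF}, which may change size in the middle of a stage. Some change to that algorithm is needed. Its printed pseudo-code begins a new stage at every restart, and for sizes $4,5,12$ it has ratio at most $3/7<\gamma=4/9$, however large its stage parameter is chosen. We show this in the Appendix; the main proof does not depend on it.

\section{Model and Definitions}

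We use the model of~\cite{ZF}. There are $m\ge1$ machines, numbered $0,\dots,m-1$, that interact only through a repository. An \emph{inject} operation adds a task to the repository. A \emph{get} operation returns the pending tasks, and blocks while there are none. An \emph{inform} operation reports a completion, and removes the task if it is still pending. In particular, a task stays pending while it is being executed. Apart from blocking, operations take no time.

\paragraph{Event ordering}
Simultaneous operations are processed in the order inform, inject, get. The state of the repository \emph{at time $t$} is the one seen by a get at time $t$.

\paragraph{Tasks}
Each task has one of the sizes $0<\pi_1<\dots<\pi_k$, where $k\ge2$. The algorithm knows these sizes and $m$. An execution of a $\pi_j$-task started at time $s$ is \emph{full} if the machine does not crash in $(s,s+\pi_j)$. It then occupies $[s,s+\pi_j)$ and is reported at time $s+\pi_j$. Otherwise its progress is lost. Machines do not abandon tasks voluntarily.

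\paragraph{Machine Crashes and Restarts}
An \emph{adversarial pattern} specifies all injections, crashes and restarts, with finitely many in any bounded interval. A restart may follow a crash instantly, and a restarted machine begins its algorithm afresh. A pattern is \emph{admissible} if some machine is alive at every instant. Our positive result does not need this assumption.

\paragraph{Notation}
The list $L_j$ holds the pending $\pi_j$-tasks in order of injection, with ties broken in a fixed way and positions numbered from $0$. By~\eqref{e:gamma}, we have $1\le\delta<2$, and $\delta=1$ exactly when each size divides all larger ones. Moreover,
\begin{equation}\label{e:round}
\pi_i\le\delta\,\pi_j\lfloor\pi_i/\pi_j\rfloor
\qquad\text{whenever } j\le i .
\end{equation}

\paragraph{Efficiency Measures}
For a given pattern, $C_T(X)$ is the total size of the distinct tasks that algorithm $X$ completes by time $T$. The part due to $\pi_i$-tasks is $C_T(X,\pi_i)$. An online algorithm \Alg\ is \emph{$\alpha$-completed-load competitive} if
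\[
C_T(\Alg)\ge\alpha\,C_T(X)-\Delta
\]
for all admissible patterns, all times $T$ and all algorithms $X$, where $\Delta$ depends only on $m$ and the sizes. Here $X$ may be offline and centralized. An algorithm is \emph{work-conserving} if no live machine is idle while a task is pending.

\section{Finite Task Sizes -- No Speedup}

We first describe the algorithm and show that its batches do no redundant work. We then divide the tasks of an arbitrary schedule into two classes and bound the load of each. The parameters are
\[
B=\begin{cases}\pi_k&\text{if }\delta=1,\\ \pi_k/(\delta-1)&\text{if }\delta>1,\end{cases}
\qquad n_j=\lceil B/\pi_j\rceil,
\qquad H=B+\pi_k .
\]
Note that $B\le n_j\pi_j\le H$ for every $j$.

\begin{definition}
Size $\pi_j$ is \emph{abundant} at time $t$ if $|L_j|\ge m(m+n_j)$ at time $t$.
\end{definition}

\begin{algorithm}[h]
\caption{\Batch\ (for machine $p$, from every start or restart)}
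\label{a:batch}
\begin{algorithmic}[1]
\LOOP
\STATE get $L_1,\dots,L_k$
\IF{some size is abundant}
\STATE let $\pi_j$ be the smallest abundant size
\FOR{$r=1$ to $n_j$}
\STATE get $L_j$; execute the task at position $pm$ of $L_j$; inform
\ENDFOR
\ELSE
\STATE execute the oldest pending task; inform
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent\emph{Algorithm description.}
A \emph{round} is one iteration of the outer loop of Algorithm~\ref{a:batch}. It starts when the get in line~2 returns, and it lasts at most $H$. A round that executes lines 4--7 is a \emph{$\pi_j$-batch}. A batch is \emph{complete} if it makes $n_j$ full executions. Line~9 serves only to make the algorithm work-conserving. From now on, lists and abundance refer to the execution of \Batch.

\begin{lemma}\label{l:distinct}
The task requested in line~6 always exists. No two full executions made in batches are executions of the same task.
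\end{lemma}

\begin{proof}
Two reports of $\pi_j$-tasks by one machine are at least $\pi_j$ apart. So if a $\pi_j$-batch starts at time $t$, at most $mn_j$ tasks leave $L_j$ during $(t,t+n_j\pi_j]$. Hence $|L_j|\ge m^2>pm$ throughout the batch.

Suppose that two full executions of the same $\pi_j$-task start in batches, on machines $p$ and $q$, at times $t\le t'$. The task is pending at $t'$, so $t'<t+\pi_j$. Thus $q\ne p$. During $(t,t']$, machine $p$ reports nothing and every other machine reports at most one $\pi_j$-task. New tasks join the end of $L_j$, so the position of our task changes by at most $m-1$. But positions $pm$ and $qm$ differ by at least $m$, a contradiction.
\end{proof}

\paragraph{Special Notation \& Terminology}
Fix a pattern, an algorithm $X$ and a time $T$. Stop both algorithms at $T$, so that executions still in progress do not count as full. For each task that $X$ has completed, fix one full execution of it by $X$.

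\begin{definition}
Let $t_i$ be the supremum of the times in $[0,T]$ at which $\pi_i$ is not abundant, or $0$ if there are none. A $\pi_i$-task completed by $X$ is \emph{late} if $X$ starts it after time $t_i+H$, and \emph{early} otherwise.
\end{definition}

\begin{lemma}\label{l:early}
The total size of the early tasks is at most $C_T(\Batch)+km(m+3)H$.
\end{lemma}

\begin{proof}
Fix $i$, and consider the early $\pi_i$-tasks that $X$ starts before $t_i$. There are finitely many. If there are any, then $\pi_i$ is not abundant at some time $t\le t_i$ that follows all their starts. At time $t$, each of them is either in $L_i$ or already completed by \Batch. Their total size is therefore at most
\[
C_T(\Batch,\pi_i)+m(m+n_i)\pi_i\le C_T(\Batch,\pi_i)+m(m+1)H .
\]
The other early $\pi_i$-tasks are executed within $[t_i,t_i+2H]$, so their total size is at most $2mH$. Summing over $i$ gives the lemma.
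\end{proof}

\begin{definition}
A \emph{run} is a maximal sequence of batches on one machine in which each batch, except possibly the last, is complete and is followed immediately by the next.
\end{definition}

\begin{lemma}\label{l:inside}
If $X$ executes a late $\pi_i$-task on machine $p$, it does so within the time interval of one run of $p$. The last batch of that run is a $\pi_j$-batch with $j\le i$.
\end{lemma}

\begin{proof}
Size $\pi_i$ is abundant throughout $(t_i,T]$. Hence every round that starts after $t_i$ is a $\pi_j$-batch for some $j\le i$.

While $X$ executes the task, $p$ is alive and the repository of \Batch\ is not empty, so $p$ is always in some round. The task starts after $t_i+H$ and rounds last at most $H$, so all these rounds start after $t_i$. They are therefore batches. No crash separates them, so they belong to one run. The last batch of this run also starts after $t_i$.
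\end{proof}

\begin{lemma}\label{l:late}
The total size of the late tasks is at most $\delta\,C_T(\Batch)$.
\end{lemma}

\begin{proof}
Consider a run that ends with a $\pi_j$-batch, and let $W$ be the total size of its full executions. Let $x_1,\dots,x_r$ be the sizes of the late tasks that $X$ executes on the same machine within the run. By Lemma~\ref{l:inside}, each $x_h$ is at least $\pi_j$. The run has no idle time and only its last execution can be unfinished, so it lasts less than $W+\pi_j$. Therefore
\begin{equation}\label{e:fit}
\sum_h x_h<W+\pi_j .
\end{equation}
We show that $\sum_h x_h\le\delta W$.

\smallskip
\noindent\textbf{Case 1: the run has only one batch, or $\delta=1$.}
Then $W$ is a multiple of $\pi_j$. This is clear for one batch. If $\delta=1$, each earlier batch adds exactly $\pi_k$, which is a multiple of $\pi_j$. Since $W/\pi_j$ is an integer, \eqref{e:fit} gives $\sum_h\lfloor x_h/\pi_j\rfloor\le W/\pi_j$. By~\eqref{e:round},
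\[
\sum_h x_h\le\delta\pi_j\sum_h\lfloor x_h/\pi_j\rfloor\le\delta W .
\]

\noindent\textbf{Case 2: the run has at least two batches, and $\delta>1$.}
The first batch is complete, so $W\ge B$. By~\eqref{e:fit},
\[
\sum_h x_h<W+\pi_k=W+(\delta-1)B\le\delta W .
\]

Now sum over all runs of all machines. Every late task is counted, by Lemma~\ref{l:inside}. The values $W$ add up to at most $C_T(\Batch)$, by Lemma~\ref{l:distinct}.
\end{proof}

\begin{theorem}\label{t:main}
For every $m\ge1$ and all known sizes $\pi_1<\dots<\pi_k$ with $k\ge2$, algorithm \Batch\ is $\gamma$-completed-load competitive without speedup. More precisely, for every adversarial pattern, algorithm $X$ and time $T$,
\[
C_T(X)\le(1+\delta)\,C_T(\Batch)+km(m+3)H .
\]
\end{theorem}

\begin{proof}
Each task completed by $X$ is early or late. Add the bounds of Lemmas~\ref{l:early} and~\ref{l:late}, and recall that $\gamma=1/(1+\delta)$.
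\end{proof}

For two sizes with quotient $\rho>1$ the ratio is $\lfloor\rho\rfloor/(\lfloor\rho\rfloor+\rho)$, and for pairwise divisible sizes it is $1/2$. These are the ratios of Theorems~1 and~2 of~\cite{ZF}. Optimality follows from the known upper bound below, whose proof we include in the Appendix.

\begin{proposition}[\cite{FGKWZ,JKL}]\label{p:upper}
Without speedup, no deterministic online algorithm is $\alpha$-completed-load competitive for any $\alpha>\gamma$.
\end{proposition}

\section{Conclusions}

For a known finite set of task sizes, fixed batches of the smallest abundant size attain the optimal deterministic completed-load ratio on $m$ fault-prone machines without speedup. The two terms of $1/\gamma=1+\delta$ have separate sources. Early tasks have essentially been completed by the online algorithm too. Late tasks are executed while it works on tasks that are no larger, which costs a factor of at most $\delta$.

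Our additive term is $O(km^2\pi_k)$ for divisible sizes and $O(km^2\pi_k/(\delta-1))$ otherwise. We do not know whether its growth for nearly divisible sizes can be avoided. It would also be interesting to know whether ratio $\gamma$ can be attained when the sizes are not given in advance.

\appendix
\section{Omitted Proofs}

Both constructions below divide time into \emph{periods}, with exactly one machine alive in each. At the end of a period that machine crashes, and the next one (modulo $m$) restarts at the same instant. The resulting patterns are admissible.

\subsection*{The upper bound}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
We follow the adversary of~\cite{FGKWZ}. Choose sizes $a<b$ that attain the maximum in~\eqref{e:gamma}, and let $r=\lfloor b/a\rfloor$, so that $b/r=\delta a$. At the start of each period, inject one $b$-task. The rest of the period depends on the online algorithm \Alg.
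\begin{itemize}
\item If \Alg\ immediately starts a $b$-task, wait for time $(b-a)/2$ and inject one $a$-task. Algorithm $X$ executes it at once, and the period ends when $X$ finishes. The period lasts $(a+b)/2<b$, so \Alg\ completes nothing.
\item Otherwise the period lasts exactly $b$, and $X$ completes a $b$-task. Here \Alg\ completes no $b$-task, and at most $r$ tasks of size $a$.
\end{itemize}
Let $T$ be the end of a period, and suppose that \Alg\ has completed $n$ tasks by then, all of size $a$. Algorithm $X$ has completed every injected $a$-task, and there are at least $n$ of them. It has also completed at least $n/r$ tasks of size $b$. Hence
\[
C_T(X)\ge na+nb/r=(1+\delta)\,C_T(\Alg).
\]
Since $C_T(X)$ grows without bound, no ratio above $1/(1+\delta)$ is possible.
\end{proof}

\subsection*{Changing size within a stage}

Algorithm M$k$-Amortized~\cite[Algorithms~4 and~5]{ZF} has a positive integer parameter $c$. Size $\pi_i$ is a \emph{candidate} when $|L_i|\ge\theta_i$, where $\theta_i=m^2\lceil ck\pi_k/\pi_i\rceil$. When there is a candidate, a restarted machine begins a stage of $ck$ groups of tasks, using the smallest candidate. After each task it switches to a smaller size if one has become a candidate. The size never increases within a stage.

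\begin{proposition}\label{p:printed}
For sizes $4,5,12$ and any fixed $m$ and $c$, algorithm M$k$-Amortized as printed in~\cite{ZF} has competitive ratio at most $3/7$, whereas $\gamma=4/9$.
\end{proposition}

\begin{proof}
We have $\delta=\max\{5/4,\,6/5,\,1\}=5/4$, so $\gamma=4/9$. Start with
\[
|L_1|=\theta_1-1,\qquad |L_2|=\theta_2,\qquad |L_3|\ge\theta_3,
\]
and alternate the following two periods.

The first period lasts $12$, and $X$ completes a $12$-task in it. The online machine starts a $5$-task. One time unit later a $4$-task is injected, which makes size $4$ a candidate. The machine completes its $5$-task and one $4$-task, and its next $4$-task is interrupted.

The second period lasts $9$, and $X$ completes a $4$-task and a $5$-task in it. Only size $12$ is a candidate at its start, so the online machine completes nothing. One time unit into the period, a $5$-task and a $12$-task are injected. This restores the initial conditions.

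Each repetition injects one task of each size, so $X$ never runs out. In each repetition the online algorithm completes load $9$ and $X$ completes load $21$.
\end{proof}

The example relies on a new stage beginning at each restart. It does not apply to the single-link algorithm of~\cite{JKL}, whose stages continue across errors.

\end{document}
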